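# A Sharp Linkage Threshold for the Personalized Shuffle Model: Recovering Who Holds What from Repeated Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized shuffle model, each user chooses a privacy budget, and the server receives the budgets and the noisy reports as two separately shuffled lists. We ask how many repetitions of a survey the server needs to link each budget to its owner's data. With equal budgets no number suffices. For randomized response with $n$ unbiased bits and budgets drawn from a continuous distribution, we prove a sharp threshold at
$$4^{(1+o(1))\sqrt{n\log_2 n}}$$
rounds. Above it, the server recovers every bit. Below it, the server learns a vanishing amount about any given bit, and this amount grows only about logarithmically with the number of rounds. The threshold does not depend on the budget distribution. We also determine it for biased data and for a server that already knows some of the records. Finally, we show that replacing the list of budgets by a single sum leaves the frequency estimate unchanged and postpones linkage to $\exp(n^{1-o(1)})$ rounds.

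## Introduction

In the shuffle model (Bittau et al. 2017), users randomize their data locally and a shuffler hides who sent which report. This strengthens the differential privacy (DP) of the local randomizers (Erlingsson et al. 2019; Balle et al. 2019; Feldman, McMillan, and Talwar 2021), and recent work studies the leading constants of the gain (Shvets 2026; Takagi and Liew 2026). Personalized versions give each user her own budget $\epsilon_j$ (Liu et al. 2023, 2024). We start from the GSPA framework of Chen, Cao, and Ge (2024). It shuffles budgets and reports separately, estimates frequencies by personalized randomized response, and is evaluated with budget distributions such as $U(0.01,2)$.

However, these analyses concern a server that knows all records but one. Such a server learns the last bit after about $n$ repetitions. Against a less informed server, ordinary shuffling gives a protection that never wears off: with identical randomizers, any number of rounds reveals only the histogram of the data. Personalization removes this symmetry, because the law of the count now depends on which budget goes with which bit. We ask how long anonymity then lasts. To our knowledge this question has not been studied. We make two contributions.

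Firstly, we locate the threshold, including its constant (Theorem 1). If $m$ of the $n$ bits are unknown and each has entropy $H_p$, the server passes from learning almost nothing about each bit to learning all of them when the number of rounds $T$ satisfies
$$\ln T=(2+o(1))\sqrt{H_p\,m\ln(n^2/m)}.$$
From $T=n^{10}$ up to the threshold, we also determine the leakage per user within a factor $O(\ln\ln T)$ (Theorems 1 and 2).

Secondly, we show that the released list of budgets is what enables this attack. Without the list, linkage takes between $e^{n/\ln^3n}$ and $e^{O(n)}$ rounds, even if the server knows the target's own budget (Theorem 3). For Laplace reports of distinct real values, in contrast, polynomially many rounds suffice (Theorem 4).

## Preliminaries

This section fixes the protocol, the server's knowledge, and the statistics used in the analysis. Logarithms are natural unless a base is shown. We write $H(\cdot)$, $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $\mathrm{TV}$ for entropy, mutual information, Kullback–Leibler divergence and total variation distance.

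**Definition 1 (Repeated Personalized Randomized Response).** User $j\in[n]$ holds a bit $x_j\in\{\pm1\}$ and a budget $\epsilon_j$. In each round she independently reports $Y_j=x_j$ with probability $e^{\epsilon_j}/(1+e^{\epsilon_j})$, and $Y_j=-x_j$ otherwise. Thus
$$\mathbb EY_j=u_j:=x_jt_j,\qquad t_j:=\tanh(\epsilon_j/2).$$
The shuffled reports are equivalent to their sum $S=\sum_jY_j$, whose law we denote by $P_u$. Over $T$ freshly shuffled rounds, the server sees a vector $\mathbf S$ of $T$ independent samples from $P_u$.

**Definition 2 (Linkage Problem).** The budgets are i.i.d. on a fixed compact interval in $(0,\infty)$, with a density bounded above and below by positive constants. The server knows the bits and budgets of users $m+1,\dots,n$, and those bits are fixed arbitrarily. The other bits $x=(x_1,\dots,x_m)$ are i.i.d. and independent of the budgets, with $\mathbb P(x_j=1)=p\in(0,1)$. The server observes $t=(t_1,\dots,t_n)$ and $\mathbf S$, and wants to find $x$.

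Numbering the unknown users by their positions in the shuffled list of budgets gives exactly this problem. Finding $x$ exposes everyone whose budget is known. Our impossibility results remain valid if the name behind every budget is public.

We have $t_j\in[a,b]$ for fixed $0<a<b<1$. Put
$$H_p=-p\ln p-(1-p)\ln(1-p),\qquad \Lambda=\ln(n^2/m),\qquad L_*=2\sqrt{H_p\,m\Lambda}.$$
Throughout, $n\to\infty$ and $m/\ln n\to\infty$. Hence $\ln n\le\Lambda\le2\ln n$ and $\Lambda+\sqrt m=o(L_*)$. Positive constants $c,C$ may change from line to line. They depend only on the budget distribution, on $p$, and on a margin $\eta$ fixed below.

### Moment Tools

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and let $\lambda$ be the increasing affine map from $[a^2,b^2]$ onto $[-1,1]$. Put $\kappa=(b^2-a^2)/4$.

**Definition 3 (Chebyshev Moments).** For $k\ge0$ and $y\in\mathbb R^m$, let
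$$\gamma_k(v)=v\,\mathrm{Ch}_k(\lambda(v^2)),\qquad q_k(y)=\sum_{j\le m}y_j\gamma_k(t_j).$$

We have $|\gamma_k|\le1$ on $[a,b]$. A function bounded by $1$ has Chebyshev coefficients bounded by $2$, so
$$v^{2l+1}=\sum_{k\le l}\alpha_{lk}\gamma_k(v),\qquad|\alpha_{lk}|\le2.\tag{1}$$
The three-term recurrence gives
$$\gamma_k(v)=\sum_{l\le k}\beta_{kl}v^{2l+1},\qquad\sum_l|\beta_{kl}|\le C^k,\qquad\beta_{00}=1,\qquad\beta_{kk}=\frac1{2\kappa^k}\ \ (k\ge1).\tag{2}$$
Other known results that we use are stated as Facts 1–5 in the Appendix.

## Linkage Analysis of the Personalized Shuffle Model

We first show that $T$ rounds reveal essentially the first $r\approx\ln T/\Lambda$ Chebyshev moments, the $k$-th to precision about $e^{-(r-k)\Lambda/2}$. These digits amount to about $\ln^2T/(4\Lambda)$ nats. We then show that, for random budgets, they act as a good hash of $x$. The threshold is reached when their length equals the entropy $H_pm$ of the data.

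### What Repeated Counts Reveal

Moment matching is known to control the total variation distance between sums of Bernoulli variables (Daskalakis and Papadimitriou 2015; Diakonikolas, Kane, and Stewart 2016a). To obtain the sharp constant, we need a version for KL divergence that is quadratic in the mismatch.

**Lemma 1.** Let $u,u'\in[-b,b]^n$, $0<\rho\le1/2$, and
$$\Delta=\sup_{w\in\mathbb C,\ |w|\le\rho}\Big|\sum_j\big(\ln(1+u'_jw)-\ln(1+u_jw)\big)\Big|.$$
Then $\mathrm{KL}(P_{u'}\|P_u)\le Cn^2(\Delta^2+e^{-cn\rho^2})$.

The proof is in the Appendix. For fixed budgets, write $Q_x$ for the law of $S$ when the unknown bits are $x$.

**Lemma 2.** Let $t\in[a,b]^n$, $x,x'\in\{\pm1\}^m$, $0<\rho\le1/2$, and let $1\le r\le n$ be an integer.

(a) If $|q_k(x-x')|\le\rho^{2(r-k)}$ for all $k<r$, then
$$\mathrm{KL}(Q_{x'}\|Q_x)\le C(n^4\rho^{4r}+n^2e^{-cn\rho^2}).$$

(b) If $\mathrm{TV}(Q_x,Q_{x'})\le\frac14e^{-n\rho^2/2}\rho^{2r}$, then for all $k<r$,
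$$|q_k(x-x')|\le C^rn\rho^{2(r-k)-1}.$$

**Proof:** Let $\xi_l=\sum_{j\le m}(x'_j-x_j)t_j^{2l+1}$, so that $|\xi_l|\le2n$.

(a) The function in Lemma 1 equals $\sum_{l\ge0}\xi_lw^{2l+1}/(2l+1)$. By (1), $|\xi_l|\le3\rho^{2(r-l)}$ for $l<r$. Hence $\Delta\le Cn\rho^{2r}$, and Lemma 1 applies.

(b) Let $|\theta|<\pi/2$ and $\tau=\tan\theta$. The characteristic function of $Q_x$ is $\prod_j(\cos\theta+\mathrm ix_jt_j\sin\theta)$. Its modulus does not depend on $x$ and is at least $\cos^n\theta\ge e^{-n\tau^2/2}$. Its phase is $\sum_jx_j\arctan(t_j\tau)$. Half the difference of the two phases is
$$g(\tau)=\frac12\sum_{l\ge0}\frac{(-1)^l\xi_l\tau^{2l+1}}{2l+1},\qquad|\tau|\le\rho.$$
Characteristic functions differ by at most $2\,\mathrm{TV}$, so $|\sin g|\le\rho^{2r}/4$ on $[-\rho,\rho]$. Since $g$ is continuous and $g(0)=0$, we get $|g|\le\rho^{2r}$ there.

The terms with $l\ge r$ contribute at most $n\rho^{2r}$. The other terms therefore form a polynomial of degree below $2r$ that is bounded by $2n\rho^{2r}$ on $[-\rho,\rho]$. A polynomial of degree below $2r$ bounded by $1$ on $[-1,1]$ has coefficients at most $C^r$, as its Chebyshev expansion shows. Rescaling gives $|\xi_l|\le C^rn\rho^{2(r-l)-1}$ for $l<r$. Now apply (2). $\square$

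### Random Budgets Act as a Hash

For a set $J$ of $r$ users and a set $D$ of at least $r$ users, define
$$V(J)=\frac{\prod_{i<j,\ i,j\in J}|t_i^2-t_j^2|}{\prod_{k=1}^{r-1}2\kappa^k},\qquad V_r^*(D)=\max_{J\subseteq D,\ |J|=r}V(J).$$

**Lemma 3 (Anti-concentration).** There is an integer constant $A\ge2$ such that the following hold for all $r\ge1$.

(a) If $|D|\ge(A-1)r^2$, then $\mathbb E[1/V_r^*(D)]\le2^r$.

(b) If $|D|\ge Ar^2$, then for any fixed signs $\sigma_j$, the vector $Z=\big(\sum_{j\in D}\sigma_j\gamma_k(t_j)\big)_{k<r}$ has a density bounded by $(Cr^2/\sqrt{|D|})^r$.

**Proof:** (a) The density of $t_j^2$ is within some factor $M\ge2$ of the uniform density on $[a^2,b^2]$, an interval of length $4\kappa$. A subset of measure $4\kappa y$ therefore has probability at most
$$\min\{My,\ 1-(1-y)/M\}\le y^\nu,\qquad\nu=M^{-3}.$$
Here the first term is used when $y\le M^{-2}$ and the second otherwise. Set $A=\lceil2/\nu\rceil+1$.

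Take $r$ disjoint batches of $\ell=(A-1)r$ users from $D$, numbered $0,\dots,r-1$. Choose one point from each batch greedily, in the manner of Leja points. Let $s_0$ be the value $t_j^2$ of the first user in batch $0$. Let $s_k$ be the value $t_j^2$ in batch $k$ that maximizes
$$U_k=\frac{\prod_{i<k}|s_k-s_i|}{2\kappa^k}.$$
Fix the earlier batches and $0<z\le1$. By Pólya's inequality (Fact 2), the points at which this ratio is at most $z$ have measure at most $4\kappa z^{1/k}$. So $U_k\le z$ has conditional probability at most $z^{\nu\ell/k}\le z^2$, and the conditional mean of $1/U_k$ is at most $2$. Since $V_r^*(D)\ge\prod_{k=1}^{r-1}U_k$, part (a) follows.

(b) First suppose $|D|=Ar^2$. Fix $J\subseteq D$ of size $r$ and the budgets outside $J$. The map $t_J\mapsto Z$ is polynomial, with components of degrees $1,3,\dots,2r-1$. By Bézout's theorem, each point has at most $(2r-1)!!$ preimages with nonzero Jacobian.

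The derivative $\gamma_k'(v)$ is a polynomial in $v^2$ of degree $k$ with leading coefficient $(2k+1)\beta_{kk}$. By the Vandermonde formula, the Jacobian has absolute value $(2r-1)!!\,V(J)$. The area formula then gives, for every Borel set $E\subseteq\mathbb R^r$,
$$\mathbb E\big[\mathbf 1\{Z\in E\}\,V(J)\ \big|\ t_{D\setminus J}\big]\le C^r|E|.$$
Almost surely,
$$1\le\sum_{J\subseteq D,\ |J|=r}\frac{V(J)}{V_r^*(D\setminus J)},$$
because the term of a maximizing $J$ is at least $1$. Each denominator depends only on $t_{D\setminus J}$. Multiplying by $\mathbf 1\{Z\in E\}$ and using (a), we obtain
$$\mathbb P(Z\in E)\le\binom{Ar^2}{r}2^rC^r|E|\le(Cr)^r|E|.$$

A general $D$ contains at least $|D|/(2Ar^2)$ disjoint blocks of size $Ar^2$. Fact 3 gives the stated bound for their sum. Adding the remaining independent terms cannot increase the maximum of the density. $\square$

### The Linkage Threshold

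**Theorem 1 (All-or-Nothing Linkage).** Fix $\eta\in(0,1)$, and let $R=1+\ln T/\ln n$.

(i) If $\ln T\ge(1+\eta)L_*$, the server can recover $x$ exactly with probability $1-o(1)$.

(ii) If $\ln T\le(1-\eta)L_*$, then for all large $n$ and each $j\le m$,
$$I(x_j;\mathbf S\mid t)\le\frac{CR\ln(2R)}{m}=O\Big(\sqrt{\frac{\ln m}{m}}\Big).$$

**Proof of (i):** Set
$$\rho^2=e^{-\Lambda/2}=\frac{\sqrt m}{n},\qquad r=\Big\lceil\frac{(1+\eta/2)L_*}{\Lambda}\Big\rceil,\qquad\delta=\tfrac14e^{-\sqrt m/2}\rho^{2r}.$$
Then $r\to\infty$, and for large $n$,
$$T\delta^2\ge\tfrac1{16}\exp(\eta L_*/2-\Lambda-\sqrt m)\ge4m.$$

Let $\mathcal X$ consist of the vectors whose number of ones is within $m^{2/3}$ of $pm$. It contains $x$ with probability $1-o(1)$, and $|\mathcal X|\le e^{(H_p+o(1))m}$. The server maximizes the likelihood over $\mathcal X$. By Fact 4, it suffices to show the following, uniformly in $x\in\mathcal X$: with probability $1-o(1)$ over $t$, no other $x'\in\mathcal X$ has $\mathrm{TV}(Q_x,Q_{x'})\le\delta$.

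Suppose $x'$ differs from $x$ on a set $D$ of size $d\ge1$. Then $q_k(x-x')=2\sum_{j\in D}x_j\gamma_k(t_j)$. Let
$$r'=\min\{r,\ \max\{1,\lfloor\sqrt{d/A}\rfloor\}\}.$$
The first $r'$ of these sums have joint density at most $(Cr')^{r'}$. This follows from Lemma 3(b) if $d\ge A$, and from $\gamma_0(v)=v$ otherwise. By Lemma 2(b),
$$\mathbb P\big(\mathrm{TV}(Q_x,Q_{x'})\le\delta\big)\le\exp\Big(Cr'(r+\Lambda)-\frac\Lambda2\sum_{k<r'}(r-k)\Big)\le\exp\Big(-(1-o(1))\frac{r'r\Lambda}{4}\Big).\tag{3}$$
The last step uses $\sum_{k<r'}(r-k)\ge r'r/2$ and $r+\Lambda=o(r\Lambda)$.

If $d\ge Ar^2$, then $r'=r$, and $r^2\Lambda/4\ge(1+\eta)H_pm$. The sum of (3) over all such $x'\in\mathcal X$ is therefore $o(1)$.

If $d<Ar^2$, then $r'\ge c\sqrt d$, so (3) is at most $e^{-c\sqrt d\,L_*}$. There are at most $(em/d)^d\le e^{2\sqrt{md}}$ vectors at distance $d$. Since $L_*/\sqrt m\to\infty$, their total contribution over all $d$ is at most $me^{-\sqrt m}=o(1)$. $\square$

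**Proof of (ii):** Now set $\rho^2=\Lambda e^{-\Lambda/2}$, so that $n\rho^2=\sqrt m\,\Lambda$. Let $r$ be the least integer with $\rho^{2r}\le n^{-3}T^{-1/2}$. For large $n$,
$$1\le r\le(1+o(1))\frac{\ln T}{\Lambda}+8.$$
In particular, $r\le CR$ and $r^2=o(m)$. Define the rounded moments
$$W=W(x)=\big(\lfloor q_k(x)/\rho^{2(r-k)}\rfloor\big)_{k<r}.$$
A rounding cell has volume $e^{-B}$, where
$$B=\frac{r(r+1)}2\ln\rho^{-2}\le\frac{r(r+1)\Lambda}{4}\le(1-\eta)H_pm.\tag{4}$$

*Step 1: the counts reveal little beyond $W$.* If $W(x)=W(x')$, Lemma 2(a) gives
$$\mathrm{KL}(Q_{x'}^{\otimes T}\|Q_x^{\otimes T})\le CT\big(n^4\rho^{4r}+n^2e^{-c\sqrt m\Lambda}\big)\le Cn^{-2},$$
since $\ln T+\ln n=o(\sqrt m\,\Lambda)$. By convexity of KL divergence, $I(x;\mathbf S\mid W,t)\le Cn^{-2}$. Hence
$$I(x_j;\mathbf S\mid t)\le I(x_j;W\mid t)+Cn^{-2}.\tag{5}$$

*Step 2: an upper bound on the entropy of $W$.* Given $t$, each $q_k(x)$ has variance at most $m$. So the $k$-th coordinate of $W$ has variance at most $4m\rho^{-4(r-k)}$. By Fact 5,
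$$H(W\mid t)\le B+r\ln(C\sqrt m).\tag{6}$$

*Step 3: revealing some bits barely lowers this entropy.* Let $m_0=\lceil\eta m/4\rceil$, and let $N$ count the ones among $x_{m_0+1},\dots,x_m$. Except with probability $e^{-cm}$,
$$\binom{m-m_0}{N}\ge e^{(1-\eta/2)H_pm}.$$
Condition on such an $N$ and on $x_1,\dots,x_{m_0}$. Let $x,x'$ be independent draws from the resulting uniform law. Shannon entropy dominates collision entropy. So, by Jensen's inequality, the entropy of $W$ given $t$ under this conditioning is at least $-\ln\mathbb P(W(x)=W(x'))$, where the probability includes $t$.

Choose a constant $\zeta>0$ such that at most $e^{\eta H_pm/4}$ subsets of $[m]$ have size below $\zeta m$. The probability that $x$ and $x'$ differ in fewer than $\zeta m$ places is at most
$$e^{-(1-3\eta/4)H_pm}\le e^{-B}m^{-r/2},$$
by (4) and $r\ln m=o(m)$. For any other pair, the set $D$ of differing places has size at least $\zeta m\ge Ar^2$. A collision then forces the vector $Z$ of Lemma 3(b), with $\sigma_j=x_j$, into a box of volume $e^{-B}$. Altogether,
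$$\mathbb P(W(x)=W(x'))\le e^{-B}(Cr^2/\sqrt m)^r.$$
The exceptional values of $N$ cost at most $O(me^{-cm})$ in entropy. Therefore
$$H(W\mid t,x_1,\dots,x_{m_0})\ge B+r\ln\frac{\sqrt m}{Cr^2}-1.\tag{7}$$

*Step 4: conclusion.* Subtracting (7) from (6) gives $I(x_1,\dots,x_{m_0};W\mid t)\le Cr\ln(2r)$. The bits are independent given $t$, so the left side is at least $\sum_{i\le m_0}I(x_i;W\mid t)$. By symmetry among the unknown users, this sum equals $m_0I(x_j;W\mid t)$. Now (5) gives the first bound. The second follows from $R\le C\sqrt{m/\ln n}$. $\square$

The collision argument follows the use of random subset sums as hash functions (Impagliazzo and Naor 1996). All-or-nothing transitions are known in other inference problems, such as sparse regression (Reeves, Xu, and Zadik 2019). In our setting, all measurements of a user are functions of the single number $t_j$, and Lemma 3 replaces independence between measurements.

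**Corollary 1.** If $\ln T\le(1-\eta)L_*$, then no choice of budgets $t\in[a,b]^n$ allows exact recovery with probability $1-o(1)$.

**Proof:** Steps 1 and 2 hold for every fixed $t$. With (4), they give $I(x;\mathbf S)\le(1-\eta+o(1))H_pm$. Apply Fano's inequality. $\square$

Thus random budgets are, to first order in the exponent, as dangerous as any others in the same range. The next result, proved in the Appendix, shows that the slow growth allowed by Theorem 1(ii) really occurs.

**Theorem 2 (Leakage Below the Threshold).** If $n^{10}\le T\le e^{L_*}$, then $I(x_j;\mathbf S\mid t)\ge cR/m$ for all large $n$ and each $j\le m$.

### Comparison with Existing Results

Table 1 summarizes the picture. Its first row follows from averaging and standard amplification bounds, and its last row follows from symmetry.

| Server's knowledge | Rounds needed to learn the target's bit |
|---|---|
| All budgets and all other bits | order $n$ |
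| All budgets and all but $m$ bits | $\exp\big((2+o(1))\sqrt{H_pm\ln(n^2/m)}\big)$ (Theorem 1) |
| The target's budget and $\sum_jt_j$, and no bits | between $e^{n/\ln^3n}$ and $e^{O(n)}$ (Theorem 3) |
| That all budgets are equal, and no bits | never |

*Table 1: How long anonymity lasts under repeated randomized response.*

(i) Composing amplification bounds gives a Gaussian privacy parameter of order $\sqrt{T/n}$, which is uninformative once $T\gg n$. Our guarantee lasts for superpolynomially many rounds. It is not a DP guarantee, since it uses the server's uncertainty about other records, in the spirit of Bassily et al. (2013).

(ii) Uninformed adversaries, mutual information and re-identification in the shuffle model are studied by Jurado et al. (2023) and Su, Cheng, and Wang (2025a,b). Those results concern a single shuffle.

(iii) The closest mathematical work is on learning sums of Bernoulli variables. Diakonikolas, Kane, and Stewart (2016a) construct total variation $\delta$-covers of size $n(1/\delta)^{O(\ln(1/\delta))}$. For $m=n$, a counting argument turns this into a lower bound of $e^{\Omega(\sqrt n)}$ rounds for exact recovery. Theorem 1 gives the correct order of the exponent and its constant, supplies a matching attack, and protects individual bits.

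(iv) Diakonikolas, Kane, and Stewart (2016b) use a specially constructed pair of parameter vectors to show that parameter estimation can need exponentially many samples. Theorem 3(i) below is an average-case counterpart.

## Application to Frequency and Mean Estimation

### Frequency Estimation

In our notation, the frequency estimator in Algorithm 2 of Chen, Cao, and Ge (2024) is $\frac12+S/(2\sum_jt_j)$. It uses the budgets only through one sum. The following protocol therefore returns exactly the same estimate.

> **Algorithm 1: Frequency estimation without the list of budgets**
>
> 1. Each user sends her budget and her randomized report to the shuffler.
> 2. The shuffler releases the permuted reports and the number $\sum_jt_j$.
> 3. The server returns $\frac12+S/(2\sum_jt_j)$.

**Theorem 3.** Let $m=n$, and suppose the server observes only $\mathcal V=(\mathbf S,\ \sum_jt_j,\ t_1)$.

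(i) If $\ln T\le n/\ln^3n$, then $I(x_1;\mathcal V)\to0$.

(ii) If $\ln T\ge Cn$ for a suitable constant $C$, the server can recover $x_1$ with probability $1-o(1)$.

The proof is in the Appendix. Together, Theorems 1 and 3 measure the cost of publishing the budgets, even in shuffled order: the exponent drops from $n^{1-o(1)}$ to $n^{1/2+o(1)}$.

### Mean Estimation

The long horizons above do not extend to shuffled Laplace reports of distinct real values.

**Theorem 4.** Suppose that in each round user $j$ reports $Y_j=v_j+\mathrm{Lap}(1/\epsilon_j)$, with budgets in the interval of Definition 2. Suppose any two values $v_j\in[0,1]$, and any two budgets, differ by at least $g\in(0,1)$. Given the two unordered lists of values and budgets, the server can match them with probability at least $1-1/n$ from $Cn^6/g^5$ shuffled rounds.

**Proof:** Let $h=cg/n$ with $c$ small. For a listed value $v_i$, take a smooth function $0\le\psi\le1$ supported within distance $h$ of $v_i$, with $\psi(v_i)=1$ and $|\psi''|\le C/h^2$. The density $f_j$ of $Y_j$ is bounded and satisfies $f_j''=\epsilon_j^2(f_j-\delta_{v_j})$ in the sense of distributions. So the symmetric statistic $-\sum_j\psi''(Y_j)$ has mean $\epsilon_i^2+O(nh)$ and variance $O(n/h^3)$.

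The squared budgets are separated by a constant multiple of $g$. By Chebyshev's inequality, the average over $T$ rounds identifies $\epsilon_i$ except with probability $O(n^4/(g^5T))$. Take a union bound over $i$. $\square$

## Conclusion and Future Work

Continuously distributed budgets make the anonymity of shuffled randomized response finite in duration. It ends abruptly, at a point whose exponent depends to first order only on the population size, the number of unknown records and their entropy. That point is very far away for large $m$, and withholding the list of budgets moves it much further at no cost in accuracy.

Our attack uses exact budgets and takes time exponential in $m$. It remains open whether the threshold can be reached in time polynomial in $T$, and how it changes when budgets are rounded. The factor $\ln(2R)$ between Theorems 1(ii) and 2, and the factor $\ln^3n$ in Theorem 3, also remain to be closed.

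## Appendix

### Standard Facts

**Fact 1** (Darroch 1964). If a sum of independent Bernoulli variables has an integer mean, then that mean is a mode.

**Fact 2** (Pólya 1928). If $f$ is a monic polynomial of degree $k\ge1$ with real roots and $y>0$, then $\{s\in\mathbb R:|f(s)|\le2y^k\}$ has measure at most $4y$.

**Fact 3** (Bobkov and Chistyakov 2014). If $N$ independent random vectors in $\mathbb R^r$ have densities bounded by $M$, then their sum has a density bounded by $(e/N)^{r/2}M$.

**Fact 4.** Draw $T$ samples from a member $Q$ of a family of at most $2^m$ distributions, where $T\delta^2\ge4m$. With probability at least $1-e^{-m}$, every member whose likelihood is at least that of $Q$ lies within total variation distance $\delta$ of $Q$.

Indeed, for a member $Q'$ that is farther away, apply Markov's inequality to the square root of the likelihood ratio. The failure probability is at most $(\sum_s\sqrt{Q(s)Q'(s)})^T\le(1-\delta^2)^{T/2}\le e^{-2m}$. A union bound finishes the argument.

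**Fact 5.** An integer random variable with variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$. This follows by adding independent uniform noise on $[0,1]$ and comparing with a Gaussian.

### Proof of Lemma 1

Write $P=P_u$ and $P'=P_{u'}$. On their common support, $|\ln(P'/P)|\le Cn$. The claim is therefore immediate unless $\Delta\le1$ and $n\rho^2$ exceeds a large constant, so assume both.

Let $M(z)=\prod_j(\cosh z+u_j\sinh z)$ be the moment generating function of $P$, and let $\widetilde M$ be that of $P'$. For $|z|\le\rho/2$ we have $|\tanh z|\le\tan|z|\le\rho$. Hence
$$|\widetilde M(z)/M(z)-1|\le e^\Delta-1\le2\Delta.\tag{8}$$

For real $|h|\le\rho/4$, the tilted law $P^h(s)=P(s)e^{hs}/M(h)$ is that of a sum of independent signs with means $\hat u_j=\tanh(h+\operatorname{artanh}u_j)$. These means are bounded away from $\pm1$. So the mean of $P^h$ has derivative in $h$ at least $c_1n$, for a constant $c_1>0$. Also, for $|\theta|\le\pi/2$,
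$$\frac{|M(h+\mathrm i\theta)|}{M(h)}=\prod_j\big(1-(1-\hat u_j^2)\sin^2\theta\big)^{1/2}\le e^{-cn\theta^2}.\tag{9}$$
The same bound holds for $\widetilde M$, and $\widetilde M(h)\le3M(h)$ by (8).

Call a support point $s$ *central* if $|s-\sum_ju_j|\le c_1n\rho/4$. For central $s$, choose $|h|\le\rho/4$ so that $P^h$ has mean $s$. Fact 1 gives $P^h(s)\ge1/(n+1)$. All support points have the same parity, so Fourier inversion gives
$$P'(s)-P(s)=\frac{e^{-hs}}{\pi}\int_{-\pi/2}^{\pi/2}(\widetilde M-M)(h+\mathrm i\theta)\,e^{-\mathrm i\theta s}\,d\theta.$$
Use (8) for $|\theta|\le\rho/4$ and (9) elsewhere. Since $e^{-hs}M(h)\le(n+1)P(s)$, we obtain
$$|P'(s)-P(s)|\le(n+1)P(s)\big(2\Delta+4e^{-cn\rho^2}\big).\tag{10}$$

By Cauchy's estimate, $|\sum_ju'_j-\sum_ju_j|\le\Delta/\rho\le c_1n\rho/8$. Hoeffding's inequality then shows that the non-central points have mass at most $2e^{-cn\rho^2}$ under both laws. Finally,
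$$\mathrm{KL}(P'\|P)=\sum_s\Big(P'(s)\ln\frac{P'(s)}{P(s)}-P'(s)+P(s)\Big).$$
Bound each central term by $(P'(s)-P(s))^2/P(s)$ and apply (10). Bound every other term by $CnP'(s)+P(s)$. Summing proves the lemma. $\square$

### Proof of Theorem 2

Let $d=\lfloor\ln T/(10\ln n)\rfloor$. Then $d\ge\max\{1,cR\}$ and $d^2=o(m)$. Let $\hat x$ maximize the likelihood over $\{\pm1\}^m$.

Apply Fact 4 and Lemma 2(b) with $\rho^2=1/n$, $r=4d$ and $\delta=\frac14e^{-1/2}n^{-4d}$. We have $T\delta^2\ge n^2/(16e)\ge4m$. So for every $t$, with probability at least $1-e^{-m}$,
$$|q_k(\hat x-x)|\le C^dn^{1/2-3d}\qquad\text{for all }k<d.\tag{11}$$

Let $\Gamma$ be the $d\times m$ matrix $(\gamma_k(t_j))$, and let $\Pi$ be the orthogonal projection onto its row space. By Lemma 3(a) and Markov's inequality, $V_d^*([m])\ge4^{-d}$ with probability at least $1/2$. Fix such a $t$.

By (2), some $d\times d$ submatrix of $\Gamma$ has determinant of modulus $V(J)\prod_{j\in J}t_j\ge(a/4)^d$. Its operator norm is at most $d$. Hence $\Gamma$ has rank $d$, and its least singular value is at least $(a/(4d))^d\ge n^{-d}$. By (11),
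$$\mathbb E\|\Pi(\hat x-x)\|^2\le d\,C^{2d}n^{1-4d}+4me^{-m}=o(1).$$

The posterior mean $\bar x=\mathbb E[x\mid\mathbf S,t]$ does at least as well as $\hat x$. Moreover, $\mathbb E\|\Pi(x-\mathbb Ex)\|^2=4p(1-p)d$. The law of total variance now gives
$$\mathbb E\|\bar x-\mathbb Ex\|^2\ge\mathbb E\|\Pi(\bar x-\mathbb Ex)\|^2\ge4p(1-p)d-o(1).$$
Average over $t$. Pinsker's inequality gives $I(x_j;\mathbf S\mid t)\ge\frac12\mathbb E(\bar x_j-\mathbb Ex_j)^2$. Summing over $j\le m$ and using symmetry proves the theorem. $\square$

### Proof of Theorem 3

**Part (i).** Fix $t_1\in(a,b)$, and let constants depend on it. We show that the laws of $\mathcal V$ under $x_1=1$ and $x_1=-1$ are at total variation distance $o(1)$. Since $x_1$ is a bit independent of $t_1$, dominated convergence then gives $I(x_1;\mathcal V)\to0$. The variables $u_2,\dots,u_n$ are i.i.d., with a density bounded below on $[-b,-a]\cup[a,b]$.

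*Step 1: reduction to moments.* Let $K=\lceil n/\ln^3n\rceil$ and
$$\varphi(y)=(|y|,y,y^2,\dots,y^{2K}),\qquad\Phi(u)=\sum_j\varphi(u_j).$$
The first coordinate of $\Phi(u)$ is $\sum_jt_j$. If $\Phi(u)=\Phi(u')$, then Lemma 1 applies with $\rho=1/2$ and $\Delta\le2n4^{-K}$. Since $T\le e^K$, it gives $T\cdot\mathrm{KL}(P_{u'}\|P_u)=o(1)$ uniformly.

Let $\mathcal L_y$ be the law of $\Phi(y,u_2,\dots,u_n)$. By coupling and Pinsker's inequality, it suffices to prove $\mathrm{TV}(\mathcal L_{t_1},\mathcal L_{-t_1})=o(1)$.

*Step 2: the moments do not locate the target precisely.* Let $y_0=\pm t_1$ and $\omega=\sqrt{\ln n}/n$. We claim that
$$\sup_{|y-y_0|\le\omega}\mathrm{TV}(\mathcal L_y,\mathcal L_{y_0})=o(1).\tag{12}$$
Put $h=\min\{t_1-a,\,b-t_1\}/K$ and $w=h/\ln n$, so that $w\asymp\ln^2n/n$. For $k\in\{\pm\frac12,\pm\frac32,\dots,\pm(K-\frac12)\}$, let $E_k$ be the interval with center $y_0+kh$ and half-width $w$. These $2K$ windows are disjoint and lie in the same component of the support as $y_0$.

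Generate each of $u_2,\dots,u_n$ from a mixture in which the uniform law on each $E_k$ has weight $cw$. With probability at least $1-2Ke^{-c(n-1)w}=1-o(1)$, every window is selected by some user. Condition on such selections, keep one user per window, and condition on the values of all the others. The kept values $z_k$ are independent and uniform on their windows.

On this component of the support, $\varphi'$ is a vector of polynomials of degree below $2K$. Lagrange interpolation gives
$$\varphi'(y)=\sum_k\ell_k\varphi'(z_k),\qquad\ell_k=\prod_{i\ne k}\frac{y-z_i}{z_k-z_i}.$$
When $y=y_0$ and each $z_i$ is at the center of its window,
$$|\ell_k|=\frac{\prod_{l=1}^K(l-\frac12)^2}{|k|\,(K-\frac12-k)!\,(K-\frac12+k)!}\le\frac K{|k|}\Big(4^{-K}\binom{2K}{K}\Big)^2\le\frac1{|k|}.$$
Now move $y$ and every $z_i$ by at most $w$. The $i$-th factor of the numerator changes by a relative amount at most $2/(|i|\ln n)$. The $i$-th factor of the denominator changes by a relative amount at most $2/(|k-i|\ln n)$. These amounts are each $o(1)$ and sum to $O(1)$. So throughout this range,
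$$|\ell_k|\le\frac C{|k|},\qquad\Big|\frac{\partial\ell_k}{\partial z_k}\Big|\le|\ell_k|\sum_{i\ne k}\frac1{|z_k-z_i|}\le\frac C{|k|w}.$$

For smooth $f$ with $|f|\le1$, let $G=f(\varphi(y)+\sum_k\varphi(z_k))$. Then $\partial_yG=\sum_k\ell_k\,\partial_{z_k}G$. Integrating the $k$-th term by parts over $E_k$, including the boundary terms, gives
$$\Big|\frac d{dy}\mathbb EG\Big|\le\sum_k\frac C{|k|w}\le\frac{C\ln n}{w}.$$
Since $\omega\ln n/w=O(1/\sqrt{\ln n})$, this proves (12).

*Step 3: hiding the sign.* By (12), we may replace $u_1=\pm t_1$ by a uniform point of $F_\pm=[\pm t_1-\omega,\ \pm t_1+\omega]$. We now use the clone argument of Feldman, McMillan, and Talwar (2021).

The law of every other $u_j$ contains the uniform laws on $F_+$ and $F_-$ as mixture components, each with weight $c\omega$. The number $N$ of users who select one of these two components tends to infinity in probability. Condition on this set of users and on the values of the remaining users other than user 1.

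Under both hypotheses, the multiset $\{u_j\}$ is generated in the same way from the number of draws from $F_+$ among these $N$ users and user 1. This number has law $\mathrm{Bin}(N,\frac12)+1$ under one hypothesis and $\mathrm{Bin}(N,\frac12)$ under the other. Their total variation distance is $O((N+1)^{-1/2})$. Since $\Phi$ depends only on the multiset, part (i) follows.

**Part (ii).** The statistic $\prod_j(1-Y_j/t_1)$ can be computed from $S$ and $t_1$. Its modulus is at most $(2/a)^n$, and its mean given $u$ is $\prod_j(1-u_j/t_1)$. This mean is zero if $x_1=1$.

If $x_1=-1$, the first factor equals $2$. Given $t_1$, the variables $\ln|1-u_j/t_1|$ for $j\ge2$ are i.i.d., and their second moments are uniformly bounded because $u_j$ has a bounded density. By Chebyshev's inequality, for a suitable constant $C_1$, the mean has modulus at least $e^{-C_1n}$ with probability $1-O(1/n)$. Averaging the statistic over $e^{Cn}$ rounds, with $C$ large, separates the two cases with probability $1-o(1)$. $\square$
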